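\documentclass[aps,pra,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\id}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Spectral hierarchy of Gaussian correlations and optimal monogamy of Gaussian entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lami, Hirche, Adesso and Winter showed that the Gaussian R\'enyi-2 entanglement lies between the Gaussian steerability and half the log-determinant mutual information, and deduced that it is monogamous. We strengthen both statements to relations between whole spectra, for bosonic Gaussian states with any finite number of modes per party. The hierarchy becomes a weak majorization in terms of canonical correlations, which sharpens the upper bound at order 2 and gives one at every R\'enyi order $\alpha\geq1/2$. Monogamy becomes an inequality for a sum of positive matrices, with a matching converse. From it we determine, for every $\alpha>0$, which powers of the Gaussian R\'enyi-$\alpha$ entanglement are monogamous on all Gaussian states. The threshold is $2$ for the Gaussian convex roof of the logarithmic negativity, and lies between $1.269$ and $1.271$ for the Gaussian entanglement of formation.
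\end{abstract}

\maketitle

A system that is strongly entangled with one partner has little entanglement left for others. For qubits, this {\it monogamy} is expressed by an inequality for the squared concurrence \cite{CKW,OV}, and by one for each power $p\geq\sqrt2$ of the entanglement of formation \cite{ZhuFei}. Larger systems behave differently: neither the entanglement of formation nor the entanglement cost obeys a nontrivial monogamy relation that is independent of the dimension \cite{Lancien}. It is therefore natural to look for classes of large systems in which such relations survive, and to ask for their best possible form.

Gaussian states of bosonic modes are one such class. Their correlations are determined by a {\it quantum covariance matrix} (CM), that is, a real symmetric matrix $V$ with $V+i\Omega\geq0$, where $\Omega$ is the symplectic form \cite{Serafini}. The first results concerned one mode per party. Adesso and Illuminati proved monogamy of the Gaussian contangle, which is based on the squared logarithmic negativity, for three-mode states and for symmetric states, and conjectured it in general \cite{contangle}. Monogamy for any number of single-mode parties was then obtained for the Gaussian tangle \cite{HAI} and for the Gaussian R\'enyi-2 entanglement $\cE_2$ \cite{AGS}.

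The restriction on the number of modes was lifted by Lami, Hirche, Adesso and Winter \cite{LHAW}. They proved the hierarchy
\begin{equation}\label{old hier}
\tfrac12\,\cI_2(A:B)\ \geq\ \cE_2(A:B)\ \geq\ \cG(A\rangle B)\,,
\end{equation}
where $\cI_2$ is the log-determinant mutual information and $\cG$ is the Gaussian steerability \cite{Kogias}, and derived from it
\begin{equation}\label{old mono}
\cE_2(A:B_1\ldots B_k)\ \geq\ {\sum}_{j=1}^k\,\cE_2(A:B_j)\,.
\end{equation}
They later replaced $\cI_2(A:B)$ by the conditional mutual information $\cI_2(A:B|C)$ of any Gaussian extension \cite{LHAW2}. Reference~\cite{LHAW} also treats R\'enyi orders $\alpha>2$, and notes that its argument breaks down for $\alpha<2$. This leaves out the entanglement of formation ($\alpha=1$) and the logarithmic negativity ($\alpha=1/2$). The first of these has gained importance through a recent preprint of Gao and Adesso \cite{GA}, whose Theorem~1(a) states that the Gaussian entanglement of formation of every finite-mode Gaussian state equals both its unrestricted entanglement of formation and its entanglement cost.

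In this Letter we replace \eqref{old hier} and \eqref{old mono} by relations between spectra, valid for any finite number of modes per party. Theorem~\ref{hier} improves \eqref{old hier} and its conditional version, and gives a hierarchy at every order $\alpha\geq1/2$. Our main result, Theorem~\ref{matrix mono}, describes exactly how the entanglement of $A$ can be divided among $B_1,\ldots,B_k$ when the sizes of the latter are unrestricted: the only constraints are those on the eigenvalues of a sum of positive matrices. Theorem~\ref{exponent} then gives the optimal monogamy exponent at every order $\alpha>0$. We begin with the definitions and take up these three results in turn.

\paragraph*{Squeezing spectra and R\'enyi entanglement.}
Logarithms are natural, and all states have zero mean. We write $V_{AB}/V_B$ for the Schur complement of $V_B$ in $V_{AB}$. A real matrix $M>0$ of size $2n$ has a Williamson form $M=SDS^T$, with $S$ symplectic and $D=\bigoplus_i\nu_i\id_2$, where $\nu_1(M)\leq\ldots\leq\nu_n(M)$ are the symplectic eigenvalues \cite{Serafini}. We will use two immediate consequences.

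(W1) For $\nu>0$, the number of indices $i$ with $\nu_i(M)<\nu$ equals the number of negative eigenvalues of $M-i\nu\Omega$. In particular, each $\nu_i(M)$ is monotone in $M$.

(W2) The matrix $M^\star=\Omega M^{-1}\Omega^T$ equals $SD^{-1}S^T$. Hence $V^\star\leq V$ for a quantum CM, with equality exactly when $V$ is {\it pure}, i.e., the CM of a pure Gaussian state.

By local symplectic transformations, a pure CM $\gamma_{AB}$ can be turned into a direct sum of vacua and two-mode squeezed vacua \cite{BR}. Call the squeezing parameters $r_1(\gamma)\geq r_2(\gamma)\geq\ldots\geq0$. Such nonincreasing lists are always padded with zeros as needed, and are compared entry by entry. The symplectic eigenvalues of either marginal are $\cosh2r_i$. We also use the list $q(\gamma)$ with entries
\begin{equation}
q_i(\gamma)=\tanh^2r_i(\gamma)\in[0,1)\,.
\end{equation}
A squeezed pair has Schmidt probabilities $(1-q)q^m$, $m\geq0$, so its R\'enyi entropy of order $\alpha>0$ is
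\begin{equation}\label{f}
f_\alpha(q)=\frac{\alpha\log(1-q)-\log(1-q^\alpha)}{1-\alpha}\,,
\end{equation}
with $f_1(q)=-\log(1-q)-\frac{q\log q}{1-q}$. The Gaussian R\'enyi-$\alpha$ entanglement is the Gaussian convex roof \cite{Wolf,AGS}
\begin{equation}\label{E}
\cE_\alpha(A:B)_V=\inf_{\gamma\ \text{pure},\ \gamma\leq V_{AB}}\ {\sum}_i\,f_\alpha\big(q_i(\gamma)\big)\,.
\end{equation}
Set $h_\alpha(r)=f_\alpha(\tanh^2r)$, so that $h_2(r)=\log\cosh2r$ and $h_{1/2}(r)=2r$. Thus $\cE_2$ is the measure in \eqref{old hier}, $\cE_1$ is the Gaussian entanglement of formation, and $\cE_{1/2}$ is the Gaussian convex roof of the logarithmic negativity, whose square is the Gaussian contangle.

The following properties are proved in Appendix~\ref{app f}.
(i) $f_\alpha$ is continuous on $[0,1)$, $f_\alpha(0)=0$, $f_\alpha'>0$ on $(0,1)$, and $f_\alpha(q)+\log(1-q)$ is bounded.
(ii) For some $q_*\in[0,1]$, $f'_\alpha$ is strictly decreasing on $(0,q_*)$ and strictly increasing on $(q_*,1)$.
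(iii) $h_\alpha$ is convex if $\alpha\geq1/2$.
(iv) $f_\alpha(q)$ is a convex function of $q^{\min\{\alpha,1/2\}}$.

\paragraph*{Spectral hierarchy of correlations.}
For a bipartite matrix $W_{AB}>0$ with off-diagonal block $X$, let $\tanh2t_1\geq\tanh2t_2\geq\ldots$ be its canonical correlations, that is, the singular values of $W_A^{-1/2}XW_B^{-1/2}$. If $W$ is a pure CM, then $t_{2i-1}=t_{2i}=r_i(W)$.

Given a quantum CM $V_{ABC}$, in which $C$ may be empty, we apply this definition to $W=V_{ABC}/V_C$. Then
\begin{equation}\label{I2}
\cI_2(A:B|C)=\frac12\log\frac{\det W_A\det W_B}{\det W}={\sum}_i\,h_2(t_i)\,.
\end{equation}
Define two nonnegative, nonincreasing lists by
\begin{equation*}
c_i=\frac{t_{2i-1}+t_{2i}}{2}\,,\quad \cosh2s_i=\max\Big\{1,\frac1{\nu_i(V_{AB}/V_A)}\Big\}\,,
\end{equation*}
and put
\begin{equation*}
\cC_\alpha(A:B|C)={\sum}_i\,h_\alpha(c_i)\,,\qquad \cG_\alpha(A\rangle B)={\sum}_i\,h_\alpha(s_i)\,.
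\end{equation*}
Neither quantity involves an optimization, and $\cG_2$ is the steerability $\cG$ of \eqref{old hier}.

We also need the geometric mean $M\#N=M^{1/2}(M^{-1/2}NM^{-1/2})^{1/2}M^{1/2}$. It is monotone in both arguments and covariant under invertible congruences \cite{Ando}. The pure CM in part (b) below is the one used in \cite{LHAW,LHAW2}. To control its spectrum we compare a matrix with its image under a local sign change, an idea that Gao and Adesso use for geometric means of pure CMs \cite{GA}.

\begin{thm}[Spectral hierarchy]\label{hier}
Let $V_{ABC}$ be a quantum CM and $W=V_{ABC}/V_C$.
(a) Every pure $\gamma\leq V_{AB}$ satisfies $r_i(\gamma)\geq s_i$ for all $i$.
(b) The CM $\gamma^\#=W\#W^\star$ is pure, satisfies $\gamma^\#\leq V_{AB}$, and obeys
\begin{equation}\label{major}
{\sum}_{i=1}^m\,r_i(\gamma^\#)\ \leq\ {\sum}_{i=1}^m\,c_i\qquad\text{for all }m\,.
\end{equation}
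(c) For every $\alpha\geq1/2$,
\begin{equation}\label{new hier}
\cC_\alpha(A:B|C)\ \geq\ \cE_\alpha(A:B)\ \geq\ \cG_\alpha(A\rangle B)\,,
\end{equation}
and the infimum of $\cC_\alpha(A:B|C)$ over all quantum CMs extending $V_{AB}$ equals $\cE_\alpha(A:B)$.
\end{thm}

\begin{proof}
(a) The Schur complement is monotone, so $V_{AB}/V_A\geq\gamma_{AB}/\gamma_A$. Block inversion of $\gamma=\gamma^\star$ gives $\gamma_{AB}/\gamma_A=(\gamma_B)^\star$, whose $i$-th smallest symplectic eigenvalue is $1/\cosh2r_i$. Now apply (W1).

(b) If $W=SDS^T$ is a Williamson form, then $\gamma^\#=SS^T$ by (W2), so $\gamma^\#$ is pure. We have $W\leq V_{AB}$, while block inversion and (W2) give $W^\star=(V_{ABC}^\star)_{AB}\leq V_{AB}$. Hence $\gamma^\#\leq V_{AB}$.

For $M,M'>0$, let $\Lambda_l(M,M')$ be the product of the $l$ largest eigenvalues of $M^{-1}M'$. It is the least $\Lambda$ with $\wedge^lM'\leq\Lambda\wedge^lM$, where $\wedge^l$ is the antisymmetric tensor power. This operation preserves products and powers, so $\wedge^l(M\#N)=(\wedge^lM)\#(\wedge^lN)$, as in \cite{AH}. Monotonicity and homogeneity of the mean then give
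\begin{equation}\label{Lambda}
\Lambda_l(M\#N,M'\#N')^2\leq\Lambda_l(M,M')\,\Lambda_l(N,N')\,.
\end{equation}

Let $\Pi=\id_A\oplus(-\id_B)$. A block-diagonal congruence turns the diagonal blocks of $W$ into identities, and its off-diagonal block into a rectangular diagonal matrix with entries $\tanh2t_i$. The eigenvalues of $W^{-1}\Pi W\Pi$ are therefore $e^{\pm4t_i}$, for $i\leq2\min\{n_A,n_B\}$, together with ones. Here $n_A,n_B$ are the numbers of modes. The matrix $(W^\star)^{-1}\Pi W^\star\Pi=\Omega(W\Pi)(W^{-1}\Pi)\Omega^T$ has the same eigenvalues.

Apply \eqref{Lambda} with $M=W$, $N=W^\star$, $M'=\Pi W\Pi$, $N'=\Pi W^\star\Pi$ and $l=2m$, where $m\leq\min\{n_A,n_B\}$. Since $M'\#N'=\Pi\gamma^\#\Pi$, taking logarithms yields $16\sum_{i\leq m}r_i(\gamma^\#)\leq8\sum_{i\leq2m}t_i$. This is \eqref{major}, and larger $m$ only add zeros.

(c) The function $h_\alpha$ is increasing and convex by (i) and (iii). The weak majorization \eqref{major} thus gives $\sum_ih_\alpha(r_i(\gamma^\#))\leq\sum_ih_\alpha(c_i)$ \cite[Ch.~II]{Bhatia}. Together with (a), this proves \eqref{new hier}.

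For the last claim, take any pure $\gamma\leq V_{AB}$ and let $N=V_{AB}-\gamma$. For real $z$, the matrix
\begin{equation*}
V_{ABC}=\begin{pmatrix}V_{AB}&zN\\ zN&\id+z^2N\end{pmatrix}\ \geq\ \gamma\oplus\id
\end{equation*}
is a quantum CM. Its Schur complement $W=\gamma+N(\id+z^2N)^{-1}$ tends to $\gamma$ as $z\to\infty$, so $c_i\to r_i(\gamma)$.
\end{proof}

Since $h_2$ is strictly convex, \eqref{I2} shows that $\cC_2\leq\frac12\cI_2$, with equality only if $t_{2i-1}=t_{2i}$ for all $i$. Outside this degenerate case, \eqref{new hier} at $\alpha=2$ is strictly stronger than \eqref{old hier} and its conditional version \cite{LHAW2}. The last claim in (c) extends to all $\alpha\geq1/2$ the description of $\cE_2$ as an infimum over extensions found in \cite{LHAW2}.

\paragraph*{Matrix monogamy of Gaussian entanglement.}
To reach the optimal form of monogamy, we choose the pure CMs for all the pairs $AB_j$ at once. Recall that the pure Gaussian states of $n$ modes are the vectors
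\begin{equation}\label{Barg}
|\psi_Z\rangle=\det(\id-ZZ^\dag)^{1/4}\,e^{\frac12\sum_{lm}Z_{lm}a_l^\dag a_m^\dag}\,|0\rangle\,,
\end{equation}
where $Z$ is complex symmetric with $\|Z\|<1$ \cite{Folland}. The vector $|\psi_Z\rangle$ is annihilated by all the components of $a-Za^\dag$, with $a$ and $a^\dag$ both read as columns of operators.

For two parties, we denote the annihilation operators by $a$ and $b$. If both diagonal blocks of $Z$ vanish and the $AB$ block is $K$, then a singular value decomposition of $K$, implemented by local passive unitaries, gives a product of squeezed pairs and vacua. In this case
\begin{equation}\label{qK}
q(\gamma)=\lambda(KK^\dag)\,,
\end{equation}
where $\lambda(\cdot)$ is the nonincreasing list of eigenvalues.

Our first lemma removes the diagonal blocks for any number of parties. It adapts to Gaussian states the closest-product-state argument behind the generalized Schmidt decomposition of Carteret, Higuchi and Sudbery \cite{CHS}.

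\begin{lemma}[Normal form with vanishing diagonal blocks]\label{normal}
Every multipartite pure Gaussian state can be brought by local Gaussian unitaries to a state $\psi_Z$ in which the diagonal block of $Z$ belonging to each party is zero.
\end{lemma}

\begin{proof}
Let $\gamma$ be the CM of the state. Its squared overlap with a pure Gaussian state of CM $\sigma$ is $\det[(\gamma+\sigma)/2]^{-1/2}$ \cite{Serafini}. The block-diagonal pure CMs $\sigma$ form a closed set, and $\det(\gamma+\sigma)\geq\lambda_{\min}(\gamma)^{2n-1}\|\sigma\|$. The overlap with pure Gaussian product states therefore attains its maximum. After local Gaussian unitaries we may assume that it does so at the vacuum.

Let $Y$ be the block-diagonal part of the resulting $Z$. For small real $\epsilon$, the state $\psi_{\epsilon Y}$ is a product state, and \eqref{Barg} gives
\begin{equation*}
\langle\psi_{\epsilon Y}|\psi_Z\rangle=\langle0|\psi_Z\rangle\Big(1+\frac\epsilon2\Tr Y^\dag Z+O(\epsilon^2)\Big)\,.
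\end{equation*}
As $\Tr Y^\dag Z=\Tr Y^\dag Y$, maximality forces $Y=0$.
\end{proof}

The second lemma shows that \eqref{qK} remains a lower bound when only one of the two diagonal blocks vanishes.

\begin{lemma}[Annihilators bound the squeezing spectrum]\label{null}
Let $K$ be an $n_A\times n_B$ matrix with $\|K\|<1$. Suppose that a pure Gaussian state with CM $\gamma_{AB}$ is annihilated by all the components of $a-Kb^\dag$, or by all the components of $b-K^Ta^\dag$. Then $q(\gamma)\geq\lambda(KK^\dag)$.
\end{lemma}

\begin{proof}
Exchanging the parties swaps the two cases, so consider the first. By adding vacuum modes to $B$ we may assume $n_B\geq n_A$. After local passive unitaries, $K$ is rectangular diagonal with entries $\tanh w_1\geq\ldots\geq\tanh w_{n_A}\geq0$. The operators
\begin{align*}
\tilde a_i&=a_i\cosh w_i-b_i^\dag\sinh w_i\,,\\
\tilde b_i&=b_i\cosh w_i-a_i^\dag\sinh w_i
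\end{align*}
are the annihilation operators of $2n_A$ independent modes. By hypothesis the modes $\tilde a_i$ are in the vacuum, so they are uncorrelated with the modes $\tilde b_i$. From $a_i=\tilde a_i\cosh w_i+\tilde b_i^\dag\sinh w_i$ we obtain
\begin{equation*}
\gamma_A=D_c^2+D_s\,\sigma\,D_s\,.
\end{equation*}
Here $D_c=\bigoplus_i\cosh w_i\,\id_2$, $D_s=\bigoplus_i\sinh w_i\,\id_2$, and $\sigma$ is the CM of the modes $\tilde b_i$ with all momenta reversed. This is again a quantum CM, so $\sigma\geq i\Omega$. For every $\nu>0$ it follows that
\begin{equation*}
\gamma_A-i\nu\Omega\ \geq\ D_c^2+i(D_s^2-\nu\id)\,\Omega\,.
\end{equation*}
The eigenvalues of the right-hand side are $1+\nu$ and $\cosh2w_i-\nu$. By (W1), the number of $i\leq n_A$ with $\cosh2r_i<\nu$ is at most the number with $\cosh2w_i<\nu$. Since $\nu$ is arbitrary, $r_i\geq w_i$ for all $i$.
\end{proof}

In what follows, the list $q(\gamma)$ of a pure CM $\gamma_{AB_1\ldots B_k}$ refers to the cut $A:B_1\ldots B_k$. We call complex $n_A\times n_A$ matrices $Q_1,\ldots,Q_k$ {\it admissible} if $Q_j\geq0$ and $\sum_jQ_j<\id$.

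\begin{thm}[Matrix monogamy and its converse]\label{matrix mono}
(a) For every pure CM $\gamma_{AB_1\ldots B_k}$ there are admissible $Q_1,\ldots,Q_k$ and pure CMs $\gamma^{(j)}\leq\gamma_{AB_j}$ such that
\begin{equation}\label{new mono}
q(\gamma^{(j)})=\lambda(Q_j)\,,\qquad q(\gamma)\ \geq\ \lambda(Q_1+\ldots+Q_k)\,.
\end{equation}
(b) For all admissible $Q_1,\ldots,Q_k$ there is a pure CM $\gamma_{AB_1\ldots B_k}$, with $n_A$ modes per party, and there are pure $\gamma^{(j)}\leq\gamma_{AB_j}$, such that \eqref{new mono} holds with equality. Moreover, every pure $\gamma'\leq\gamma_{AB_j}$ satisfies $q(\gamma')\geq\lambda(Q_j)$.
\end{thm}

\begin{proof}
(a) The claim is invariant under local symplectic transformations, so take the state $\psi_Z$ in the normal form of Lemma~\ref{normal}. Let $K_j$ be the $AB_j$ block of $Z$, and set $K=(K_1\ \cdots\ K_k)$ and $Q_j=K_jK_j^\dag$. Then $\sum_jQ_j=KK^\dag<\id$. As the $AA$ block of $Z$ vanishes, $\psi_Z$ is annihilated by $a-Kb^\dag$, and Lemma~\ref{null} gives the inequality in \eqref{new mono}.

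Now fix $j$ and project the system $R$ formed by the $B_l$ with $l\neq j$ onto the vacuum. In \eqref{Barg} this deletes the rows and columns of $Z$ that belong to $R$. What remains has vanishing diagonal blocks and off-diagonal block $K_j$, so its CM $\gamma^{(j)}$ has $q(\gamma^{(j)})=\lambda(Q_j)$ by \eqref{qK}. The projection is an outcome of a heterodyne measurement, so $\gamma^{(j)}$ is also a Schur complement \cite{GC}:
\begin{equation*}
\gamma^{(j)}=(\gamma+0_{AB_j}\oplus\id_R)\big/(\gamma_R+\id_R)\ \leq\ \gamma_{AB_j}\,.
\end{equation*}

(b) Put $K_j=Q_j^{1/2}$, $K=(K_1\ \cdots\ K_k)$ and $Z=\left(\begin{smallmatrix}0&K\\K^T&0\end{smallmatrix}\right)$. Then $\|Z\|<1$, and the CM $\gamma$ of $\psi_Z$ has $q(\gamma)=\lambda(\sum_jQ_j)$ by \eqref{qK}. The construction in (a) supplies the $\gamma^{(j)}$.

Let $L$ be a component of $b_j-K_j^Ta^\dag$, where $b_j$ collects the annihilation operators of $B_j$. It annihilates $\psi_Z$ and is a linear combination of the quadratures of $AB_j$, with coefficient vector $v$, say. In a state of $AB_j$ with CM $V$ one has $\langle L^\dag L\rangle=\frac12v^\dag(V+i\Omega)v$. This expression is nonnegative, is monotone in $V$, and vanishes at $V=\gamma_{AB_j}$. Hence $L$ annihilates every pure Gaussian state with CM $\gamma'\leq\gamma_{AB_j}$, and Lemma~\ref{null} gives $q(\gamma')\geq\lambda(Q_j)$.
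\end{proof}

The possible spectra of a sum of Hermitian matrices with prescribed spectra are given by Horn's inequalities \cite{Fulton}. Theorem~\ref{matrix mono} shows that the same inequalities govern the sharing of Gaussian entanglement. For $n_A=1$, the state in (b) is a squeezed pair with one half divided on beam splitters. The entanglement of formation of its two-mode marginals $AB_j$ was already known \cite{Wilde}. What (a) adds in this case is that no Gaussian state shares its entanglement better.

\begin{cor}[Monogamy relations are trace inequalities]\label{trace}
Fix $\alpha>0$, $n_A$, and a function $\Psi$ of $k$ variables that is nondecreasing in each. The inequality
\begin{equation*}
\cE_\alpha(A:B_1\ldots B_k)\geq\Psi\big(\cE_\alpha(A:B_1),\ldots,\cE_\alpha(A:B_k)\big)
\end{equation*}
holds for all Gaussian states, pure or mixed, in which $A$ has $n_A$ modes, if and only if all admissible matrices satisfy
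\begin{equation}\label{trace eq}
\Tr f_\alpha\big({\textstyle\sum_j}Q_j\big)\geq\Psi\big(\Tr f_\alpha(Q_1),\ldots,\Tr f_\alpha(Q_k)\big)\,.
\end{equation}
\end{cor}

\begin{proof}
On the states of Theorem~\ref{matrix mono}(b) the first inequality reads \eqref{trace eq}. Conversely, assume \eqref{trace eq} and apply Theorem~\ref{matrix mono}(a) to any pure $\gamma\leq V_{AB_1\ldots B_k}$. Since $\gamma^{(j)}\leq V_{AB_j}$, we have $\Tr f_\alpha(Q_j)\geq\cE_\alpha(A:B_j)_V$. Also $\sum_if_\alpha(q_i(\gamma))\geq\Tr f_\alpha(\sum_jQ_j)$. Combine these with \eqref{trace eq} and take the infimum over $\gamma$.
\end{proof}

As $f_2(q)=2\artanh q$, the optimal form of \eqref{old mono} for $n_A=1$ is
\begin{equation}\label{tanh}
\tanh\frac{\cE_2(A:B_1\ldots B_k)}2\ \geq\ \sum_{j=1}^k\tanh\frac{\cE_2(A:B_j)}2\,.
\end{equation}
This is strictly stronger than \eqref{old mono} as soon as two terms on the right are nonzero. For general $n_A$, subadditivity of $\tanh$ bounds the right-hand side by $\sum_j\Tr Q_j<n_A$, whatever the energy of the state. Chakrabarty \cite{Chak} recently proved an energy-independent sum rule of this kind for a different quantity, the fractional extendibility parameter of single-mode neighbors. It too is saturated by squeezed pairs and passive optics.

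\paragraph*{Optimal monogamy exponents.}
Let $p_\alpha$ be the least $p>0$ such that
\begin{equation}\label{scalar}
f_\alpha(x+y)^p\ \geq\ f_\alpha(x)^p+f_\alpha(y)^p
\end{equation}
for all $x,y\geq0$ with $x+y<1$. This scalar condition decides the multimode problem.

\begin{thm}[Optimal monogamy of Gaussian R\'enyi entanglement]\label{exponent}
Let $\alpha,p>0$. If $p\geq p_\alpha$, then
\begin{equation}\label{power}
\cE_\alpha(A:B_1\ldots B_k)^p\ \geq\ {\sum}_{j=1}^k\,\cE_\alpha(A:B_j)^p
\end{equation}
for all Gaussian states with any finite numbers of parties and modes. If $p<p_\alpha$, then \eqref{power} fails for some pure three-mode Gaussian state. Furthermore,
\begin{align*}
&p_\alpha=1/\alpha&&\text{for }0<\alpha\leq\tfrac12\,,\\
&\max\{1,1/\alpha\}<p_\alpha\leq2&&\text{for }\tfrac12<\alpha<2\,,\\
&p_\alpha=1&&\text{for }\alpha\geq2\,,
\end{align*}
and $1.269<p_1\leq1.271$.
\end{thm}

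\begin{proof}
Appendix~\ref{app p} shows that \eqref{scalar} holds precisely for $p\geq p_\alpha$, and establishes the stated values. For $p<p_\alpha$, choose $x,y$ violating \eqref{scalar} and apply Theorem~\ref{matrix mono}(b) with $n_A=1$, $Q_1=x$, $Q_2=y$. For $p\geq p_\alpha$, Appendix~\ref{app lift} lifts \eqref{scalar} to
\begin{equation}\label{lifted}
[\Tr f_\alpha(X+Y)]^p\geq[\Tr f_\alpha(X)]^p+[\Tr f_\alpha(Y)]^p
\end{equation}
for admissible $X,Y$ of any size. Iteration gives \eqref{trace eq} with $\Psi(e_1,\ldots,e_k)=(\sum_je_j^p)^{1/p}$, and Corollary~\ref{trace} gives \eqref{power}.
\end{proof}

At $\alpha=1/2$, Theorem~\ref{exponent} says that the Gaussian contangle is monogamous for multimode parties, and that its exponent $2$ cannot be lowered. This contains the conjecture of \cite{contangle}. For $n_A=1$, the inequality can also be deduced from R\'enyi-2 monogamy \cite{AGS,LHAW}, because $\cE_{1/2}^2$ is then a convex function of $\cE_2$. For $n_A>1$ neither measure determines the other.

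At $\alpha=1$, the power $\cE_1^{1.271}$ is monogamous and $\cE_1^{1.269}$ is not. By the result of \cite{GA} quoted above, on which none of our proofs depends, the same then holds for the entanglement of formation and the entanglement cost of Gaussian states. The obstruction of \cite{Lancien} is thus absent from this class.

Theorem~\ref{exponent} also shows why \eqref{new hier} is not stated in terms of the R\'enyi-$\alpha$ mutual information $\cI_\alpha=S_\alpha(A)+S_\alpha(B)-S_\alpha(AB)$. Pure tripartite states satisfy $\cI_\alpha(A:B_1)+\cI_\alpha(A:B_2)=2S_\alpha(A)$. The inequality $\frac12\cI_\alpha\geq\cE_\alpha$ would therefore imply \eqref{power} with $p=1$ for these states, which is false for $\alpha<2$.

\paragraph*{Conclusions.}
The hierarchy and the monogamy inequality of \cite{LHAW} both follow from stronger relations between spectra. The first relation bounds Gaussian entanglement of every order $\alpha\geq1/2$ by canonical correlations. The second identifies the ways in which one party can share Gaussian entanglement with the ways in which a positive matrix splits into a sum. It yields monogamy exponents that are independent of the number of modes and are already necessary for three modes.

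We have not determined whether the upper bound in \eqref{new hier} persists for $\alpha<1/2$. Theorem~\ref{matrix mono} also concerns only the pairs that contain $A$. Since the normal form of Lemma~\ref{normal} treats all parties alike, it may help to find the joint constraints on all the pairs of a network.

\clearpage
\onecolumngrid
\appendix

\section*{Appendix: Deferred proofs}

\section{Properties of the functions $f_\alpha$}\label{app f}

We prove properties (i)--(iv) of the main text.

{\it (i)} Continuity and $f_\alpha(0)=0$ are clear from \eqref{f}. Differentiation gives
\begin{equation}\label{fprime}
f_\alpha'(q)=\frac{\alpha}{1-\alpha}\,\frac{q^{\alpha-1}-1}{(1-q)(1-q^\alpha)}>0\,,\qquad f_1'(q)=\frac{-\log q}{(1-q)^2}>0\,.
\end{equation}
The function $f_\alpha(q)+\log(1-q)$ equals $\frac1{1-\alpha}\log\frac{1-q}{1-q^\alpha}$ for $\alpha\neq1$, and $-\frac{q\log q}{1-q}$ for $\alpha=1$. Both extend continuously to $[0,1]$ and are therefore bounded.

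For the remaining properties, write $q=e^{-u}$ and let $\beta(x)=x/(e^x-1)=\frac x2\coth\frac x2-\frac x2$, with $\beta(0)=1$. On the real line $\beta$ is positive, strictly decreasing and convex, and $\beta(-x)=x+\beta(x)$. The logarithmic derivative of \eqref{fprime} reads, for every $\alpha>0$,
\begin{equation}\label{fsecond}
uq\,\frac{f_\alpha''(q)}{f_\alpha'(q)}=\beta(u)+\beta(\alpha u)-\beta\big((\alpha-1)u\big)\,.
\end{equation}

{\it (ii)} If $\alpha\geq2$, then $\beta((\alpha-1)u)\leq\beta(u)$, so $f_\alpha''>0$ and we take $q_*=0$. If $\alpha<2$, note that $f''_\alpha$ has the sign of
\begin{equation}\label{sign}
\frac{\beta(u)}{\beta((\alpha-1)u)}+\frac{\beta(\alpha u)}{\beta((\alpha-1)u)}-1\,.
\end{equation}
For real $a<b$ and $u>0$ we have $u\frac{d}{du}\log\frac{\beta(bu)}{\beta(au)}=\beta(-au)-\beta(-bu)<0$. Thus \eqref{sign} is strictly decreasing in $u$, hence strictly increasing in $q$, which proves (ii). For later use, \eqref{sign} tends to $-1$ as $u\to\infty$, so $f_\alpha$ is strictly concave near $0$ whenever $\alpha<2$.

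{\it (iii)} With $q=\tanh^2r$ we have $h_\alpha'(r)=2\sqrt q\,(1-q)f_\alpha'(q)$. By \eqref{fsecond},
\begin{equation*}
uq\,\frac{d}{dq}\log h_\alpha'=\frac u2+\beta(\alpha u)-\beta\big((\alpha-1)u\big)\,.
\end{equation*}
The right-hand side vanishes at $\alpha=1/2$, and it is nondecreasing in $\alpha$ because $\beta$ is convex. So $h'_\alpha$ is nondecreasing for $\alpha\geq1/2$.

{\it (iv)} For $\alpha\geq1/2$, the formula $f_\alpha(q)=h_\alpha(\artanh\sqrt q)$ expresses $f_\alpha$ as a composition of increasing convex functions of $\sqrt q$. For $\alpha\leq1/2$, the derivative of $f_\alpha$ with respect to $q^\alpha$ is $q^{1-\alpha}f_\alpha'/\alpha$. It is increasing, because \eqref{fsecond} and $\beta(-x)=x+\beta(x)$ give
\begin{equation*}
uq\,\frac d{dq}\log\big(q^{1-\alpha}f'_\alpha\big)=\beta(u)+\beta(\alpha u)-\beta\big((1-\alpha)u\big)>0\,.
\end{equation*}

\section{The scalar exponents (Theorem \ref{exponent})}\label{app p}

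{\it Upper bounds.} If $f_\alpha(q)^p/q$ is nondecreasing, then \eqref{scalar} holds. Indeed, $f_\alpha(x)^p\leq\frac x{x+y}f_\alpha(x+y)^p$, and likewise for $y$. This condition is met when $f_\alpha$ is a convex function of $q^{1/p}$, as $f_\alpha(0)=0$. By (iv), inequality \eqref{scalar} therefore holds for $p=\max\{2,1/\alpha\}$. For $\alpha\geq2$ it holds for $p=1$, since $f_\alpha''>0$.

{\it Lower bounds.} Setting $x=y$ in \eqref{scalar} gives
\begin{equation}\label{ratio}
2^{1/p}\leq f_\alpha(2x)/f_\alpha(x)\qquad(0<x<1/2)\,.
\end{equation}
As $x\to0$, we have $f_\alpha(x)\sim\frac{\alpha}{\alpha-1}x$ for $\alpha>1$, $f_1(x)\sim-x\log x$, and $(1-\alpha)f_\alpha(x)=x^\alpha-\alpha x+O(x^{2\alpha})$ for $\alpha<1$. The ratio in \eqref{ratio} thus tends to $2^{\min\{1,\alpha\}}$, so that $p\geq\max\{1,1/\alpha\}$.

Equality is impossible for $1/2<\alpha<2$. If $1\leq\alpha<2$, strict concavity near $0$ gives $f_\alpha(2x)<2f_\alpha(x)$ for small $x$. If $1/2<\alpha<1$, then for small $x$
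\begin{equation*}
(1-\alpha)\big[f_\alpha(2x)-2^\alpha f_\alpha(x)\big]=-\alpha(2-2^\alpha)\,x+O(x^{2\alpha})<0\,.
\end{equation*}

For $a,b\geq0$, the quantity $(a^p+b^p)^{1/p}$ is continuous and nonincreasing in $p>0$. The exponents for which \eqref{scalar} holds therefore form a closed half-line $[p_\alpha,\infty)$, and the bounds above give the three cases of the theorem.

{\it The case $\alpha=1$.} Direct evaluation gives $f_1(0.14)/f_1(0.07)<1.7266<2^{1/1.269}$, so $p_1>1.269$ by \eqref{ratio}.

Now let $p=1.271$. It suffices to show that $f_1(q)^p/q$ is nondecreasing, which means that the function
\begin{equation*}
F(q)=\frac{(1-q)^2}{q}\big[p\,qf_1'(q)-f_1(q)\big]=(p-1+q)\log\frac1q-1+\frac32\,q-\sum_{m\geq2}\frac{2q^m}{m^3-m}
\end{equation*}
is nonnegative on $(0,1)$. We have $F(q)\to0$ as $q\to1$, and
\begin{equation*}
q^2F''(q)=p-1-q-\sum_{m\geq2}\frac{2q^m}{m+1}
\end{equation*}
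is strictly decreasing. At $q_0=0.1$ one finds
\begin{equation*}
F(q_0)=0.00083\ldots\,,\qquad F'(q_0)=0.023\ldots\,,\qquad q_0^2F''(q_0)=0.163\ldots\,.
\end{equation*}
On $(0,q_0]$ it follows that $F''>16$, and Taylor's theorem gives $F\geq F(q_0)-F'(q_0)^2/32>0$. On $[q_0,1)$, the derivative $F'$ starts positive, and $F''$ changes sign at most once, from positive to negative. So $F$ first increases from $F(q_0)>0$ and then decreases to its limit $0$. Hence $F\geq0$ throughout, and $p_1\leq1.271$.

\section{From scalars to matrices (Theorem \ref{exponent})}\label{app lift}

For $\alpha<2$ the function $f_\alpha$ is neither convex nor concave, so the usual trace inequalities do not give \eqref{lifted} directly. We show instead that the worst case consists of commuting matrices.

\begin{lemma}[Scalar inequalities lift to traces]\label{lift}
Let $f=f_\alpha$ and $\xi,\eta\in(0,1)$. Suppose that $f(x+y)\geq\xi f(x)+\eta f(y)$ for all $x,y\geq0$ with $x+y<1$. Then all matrices $X,Y\geq0$ with $X+Y<\id$ satisfy
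\begin{equation*}
\Delta(X,Y)\equiv\Tr f(X+Y)-\xi\Tr f(X)-\eta\Tr f(Y)\ \geq\ 0\,.
\end{equation*}
\end{lemma}

\begin{proof}
Fix the size of the matrices. We first show that $\Delta$ attains its minimum. The function $\ell(M)=-\log\det(\id-M)$ satisfies
\begin{equation*}
\ell(X+Y)-\ell(X)=\ell\big(Y^{1/2}(\id-X)^{-1}Y^{1/2}\big)\geq\ell(Y)\,.
\end{equation*}
By (i), $\Tr f(M)-\ell(M)$ is bounded, so $\Delta(X,Y)\geq(1-\max\{\xi,\eta\})\,\ell(X+Y)-\text{const}$. Thus $\Delta\to\infty$ as $\|X+Y\|\to1$. Being continuous, $\Delta$ has compact sublevel sets and attains its minimum at some pair $(X,Y)$.

It is enough to prove that this pair commutes, for then $\Delta(X,Y)\geq0$ by the scalar hypothesis in a common eigenbasis. Put $Q=X+Y$. Both $X$ and $Y$ vanish on the kernel of $Q$, and $f(0)=0$. We may therefore restrict to the support of $Q$ and assume $0<Q<\id$. The function $\Tr f$ is then differentiable at $Q$, with gradient $f'(Q)$.

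Replace $X$ by $e^{i\epsilon H}Xe^{-i\epsilon H}$, with $H$ Hermitian and $\epsilon$ small. This leaves $\Tr f(X)$ unchanged, so minimality gives $\Tr H[X,f'(Q)]=0$ for all $H$. Hence $X$, and also $Y=Q-X$, commute with $f'(Q)$.

Restrict all three matrices to an eigenspace of $f'(Q)$, with eigenvalue $\kappa>0$. If $Q$ is a multiple of the identity there, then $X$ and $Y$ commute there. Otherwise, by (ii), $Q$ has exactly two distinct eigenvalues $q_-<q_+$ on this eigenspace. Moreover, $f'\leq\kappa$ on $[q_-,q_+]$, and $f'$ is strictly decreasing on $(0,q_-)$.

Let $v$ be a unit eigenvector of the restricted $X$ with eigenvalue $x>0$. The variation $X+\epsilon vv^\dag$ is allowed for both signs of $\epsilon$, and gives
\begin{equation}\label{stat}
\xi f'(x)=\kappa\,.
\end{equation}
Thus $f'(x)>\kappa$. Since $X\leq Q$, we have $x\leq q_+$, and therefore $x<q_-$. The same argument shows that all the eigenvalues of the restricted $Y$ are smaller than $q_-$. It follows that $X=Q-Y$ is positive definite on the eigenspace. All its eigenvalues there consequently solve \eqref{stat} in $(0,q_-)$, where $f'$ is injective. So $X$ is a multiple of the identity on the eigenspace, and again commutes with $Y$.
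\end{proof}

\begin{proof}[Proof of \eqref{lifted}]
Let $p\geq p_\alpha$, and assume first that $p>1$. Put $a=\Tr f_\alpha(X)$, $b=\Tr f_\alpha(Y)$ and $d=(a^p+b^p)^{1/p}$. If $a$ or $b$ is zero, the corresponding matrix vanishes and there is nothing to prove. Otherwise, the numbers $\xi=(a/d)^{p-1}$ and $\eta=(b/d)^{p-1}$ lie in $(0,1)$ and satisfy $\xi^{p/(p-1)}+\eta^{p/(p-1)}=1$. H\"older's inequality and \eqref{scalar} give
\begin{equation*}
\xi f_\alpha(x)+\eta f_\alpha(y)\leq\big[f_\alpha(x)^p+f_\alpha(y)^p\big]^{1/p}\leq f_\alpha(x+y)\,.
\end{equation*}
Lemma~\ref{lift} now yields $\Tr f_\alpha(X+Y)\geq\xi a+\eta b=d$, which is \eqref{lifted}. Since $p_\alpha\geq1$, the only remaining case is $p=p_\alpha=1$, and it follows by letting $p$ decrease to $1$.
\end{proof}

\end{document}
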